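# The Optimal Loss Bound for Every General Prediction Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Predtron framework of Jain, Natarajan and Tewari bounds the online loss on margin-separable data for any loss matrix and any representation of predictions. Its bounds use only the extreme entries of the loss matrix. We ask for the best possible bound for each given loss and representation, and we determine it with the exact leading constant. The answer covers deterministic and randomized learners, and margins in the Frobenius, trace, group and $\ell_1$ norms. For randomized learners, each constant is a largest ratio of Bayes risk to a form of score variance. The sparse and low-rank theories turn out to be linked: in every problem, the optimal group norm bound with $p$ features is asymptotically $2\ln p$ times the optimal trace norm bound. For ranking $m$ items under NDCG with the standard representation, the optimal constant is $(3+o(1))/m^3$.

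## 1 Introduction

The perceptron's mistake bound $R^2/\gamma^2$ is optimal for binary classification, constant included. Jain, Natarajan and Tewari [1] extended the perceptron to problems with an arbitrary finite loss and an arbitrary representation of predictions by unit vectors. Their sharpest Euclidean bound is $4C_{\mathbf L}R^2/\gamma^2$, where $C_{\mathbf L}$ is the largest loss. They also treat other norms, and they read their ranking simulations as a hint that their bounds are tight.

These bounds do not use which labels are easy to confuse, or what each confusion costs. It is therefore natural to fix the loss and the representation and ask for the smallest constant that can stand in front of $R^2/\gamma^2$.

We answer this question in four parts. First, for Euclidean margins the constant is the value of a one-round decoding problem, also for non-separable data (Theorem 1). The optimal algorithm uses the numerical values of the loss only to decode. Second, we find the constants for the trace, group and $\ell_1$ norms (Theorem 2). Third, we evaluate the constants for classical problems (Section 3). Fourth, we prove a sharp inequality between DCG regret and squared error, and use it to evaluate the constants for ranking (Sections 4 and 5).

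**Related Work.** Projection updates go back to the relaxation method [2] and underlie passive-aggressive algorithms [3]. Bounds of the form $(B+\Delta)^2$ are known for regression [4] and binary classification [5]. The closest algorithmic idea is to tailor a randomized decoder to a surrogate loss. It is due to van der Hoeven [6] and was extended to structured prediction by Sakaue et al. [7]. Mirror descent gives upper bounds for matrix norms [8]. Lower bounds that match up to constant factors are known for particular problems, including multiclass classification [9] and ranking with a pairwise margin [10]. The Littlestone dimension and its randomized version [11, 12] express optimal binary mistake bounds through game trees, which must then be evaluated for each class. We know of no earlier result that gives the optimal margin bound for every loss and representation, even up to a universal factor.

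## 2 Framework and Main Results

### 2.1 Labels, Predictions, and Scores

We use the setting of [1]. A loss $\mathbf L:[k]\times[\ell]\to[0,C_{\mathbf L}]$ compares a prediction $\sigma$ with a label $y$. The set $\Sigma_y$ of predictions with zero loss on $y$ is non-empty. Each prediction has a unit vector $\operatorname{rep}(\sigma)\in\mathbb R^d$.

Let $K_y$ be the set of scores with margin 1 on $y$. Thus $t\in K_y$ if $\langle \operatorname{rep}(\sigma),t\rangle$ takes one value on $\Sigma_y$ and is smaller by at least 1 outside $\Sigma_y$. This set is closed and convex. We discard labels with empty $K_y$, and we exclude the trivial case in which one prediction is correct for all remaining labels.

A learner plays some $\pi\in\mathcal P$ and suffers $\mathbf L(\pi,y)=\mathbb E_{\sigma\sim\pi}\mathbf L(\sigma,y)$. For deterministic learners, $\mathcal P$ is the set of point masses on $[k]$. For randomized learners, it is the set of all distributions. Our statements hold in both cases unless one is specified.

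### 2.2 Margins

Rescale the inputs so that $R=1$, and write $B=R/\gamma$. A dataset is then separable with margin $\gamma$ if some parameter of norm at most $B$ puts the score of each $X_\tau$ in $K_{y_\tau}$. The score is $WX$, with $W\in\mathbb R^{d\times p}$ and $X\in\mathbb R^p$. In subset ranking it is $Xw$, with $X\in\mathbb R^{d\times p}$ and $w\in\mathbb R^p$. We treat all the margins named in [1].

| Margin | Parameter norm | Input constraint |
|---|---|---|
| Frobenius | $\lVert W\rVert_F$ | $\lVert X\rVert_2\le1$ |
| $\ell_2$, subset ranking | $\lVert w\rVert_2$ | $\lVert X\rVert_{\rm op}\le1$ |
| trace | $\lVert W\rVert_{\rm tr}$ | $\lVert X\rVert_2\le1$ |
| group | sum of $\ell_2$ norms of columns of $W$ | $\lVert X\rVert_\infty\le1$ |
| $\ell_1$, subset ranking | $\lVert w\rVert_1$ | columns of $X$ have $\ell_2$ norm $\le1$ |
| entrywise $\ell_1$ | $\sum_{ij}\lvert W_{ij}\rvert$ | $\lVert X\rVert_\infty\le1$ |

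Let $V$ be the least expected cumulative loss that a learner can guarantee on all separable datasets. In the first three rows, we also take the worst case over $p$. In the first two rows, $V(B,\Delta)$ denotes the same quantity when the comparator's scores may miss the sets $K_{y_\tau}$ by Euclidean distances $\xi_\tau$ with $\sum_\tau\xi_\tau^2\le\Delta^2$.

### 2.3 Algorithm

For a positive definite $d\times d$ matrix $A$, let $\|v\|_A^2=v^\top A^{-1}v$, and let $\operatorname{dist}_A$ be the associated distance. Consider the following condition on a score $t$ and a number $c\ge 0$:

$$\exists\,\pi\in\mathcal P\ \ \forall y:\qquad \mathbf L(\pi,y)\le c\,\operatorname{dist}_A(t,K_y)^2. \tag{1}$$

Let $\kappa(A)$ be the least $c$ for which (1) holds at every $t$. The minimum is attained because $\mathcal P$ is compact. Let $\operatorname{dec}_A(t)$ be a $\pi$ satisfying (1) with $c=\kappa(A)$. Define

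$$\kappa_F=\kappa(I),\qquad \kappa_{\rm tr}=\sup_{\operatorname{tr}A=1}\kappa(A),\qquad \kappa_{\rm diag}=\sup_{\operatorname{tr}A=1,\ A\text{ diagonal}}\kappa(A).$$

If a maximizer of $\langle\operatorname{rep}(\sigma),t\rangle$ lies outside $\Sigma_y$, then $\operatorname{dist}_I(t,K_y)\ge1/2$. Also, $\kappa$ is monotone and homogeneous in $A$. Therefore

$$0<\kappa_F/d\le\kappa_{\rm diag}\le\kappa_{\rm tr}\le\kappa_F\le4C_{\mathbf L}.$$

**Algorithm 1** Project and Decode (parameters $A$ and $\eta$)

1. Set $W_1=0$. For $\tau=1,2,\dots$, repeat steps 2–4.
2. Receive $X_\tau$, set $t_\tau=W_\tau X_\tau$, and play $\operatorname{dec}_A(t_\tau)$.
3. Receive $y_\tau$. Let $z_\tau$ be the point of $K_{y_\tau}$ nearest to $t_\tau$ in $\|\cdot\|_A$.
4. Set $W_{\tau+1}=W_\tau+\eta(z_\tau-t_\tau)X_\tau^\top$.

In subset ranking, $t_\tau=X_\tau w_\tau$ and $w_{\tau+1}=w_\tau+\eta X_\tau^\top(z_\tau-t_\tau)$.

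**Theorem 1.** *For the Frobenius and $\ell_2$ margins, Algorithm 1 with $A=I$ and $\eta=B/(B+\Delta)$ has expected cumulative loss at most $\kappa_F(B+\Delta)^2$. Conversely, if (1) fails at $t$ for $A=I$ and some $c>0$, then for all $B>\|t\|_2$,*

$$V(B,\Delta)\ge c\,(B+\Delta-\|t\|_2)^2-C_{\mathbf L}.$$

*Consequently, $V(B,\Delta)=(\kappa_F+o(1))(B+\Delta)^2$ as $B\to\infty$.*

The iterates depend on $\mathbf L$ only through its zeros. One sequence of weights is thus asymptotically optimal for all losses with the same correct predictions.

**Theorem 2.** *For the trace margin, $V=(\kappa_{\rm tr}+o(1))B^2$ as $B\to\infty$. If $B\to\infty$ and $\ln p/\ln B\to\infty$, then*

$$V=\begin{cases}(2\kappa_{\rm tr}+o(1))\,B^2\ln p&\text{for the group margin and the $\ell_1$ subset ranking margin,}\\(2\kappa_{\rm diag}+o(1))\,B^2\ln p&\text{for the entrywise $\ell_1$ margin.}\end{cases}$$

In these limits, the loss and the representation are fixed. Appendix B gives the algorithms and non-asymptotic upper bounds. We do not claim that they are efficient in general: decoding may require enumerating labels, and the trace norm algorithm uses a net of matrices.

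For randomized learners, the constants have a statistical meaning.

**Proposition 3.** *Let $Y$ be a random label, and let $U=u_Y$ for some points $u_y\in K_y$. Write $\operatorname{Risk}=\min_\sigma\mathbb E\,\mathbf L(\sigma,Y)$ and $C=\operatorname{Cov}(U)$. For randomized learners,*

$$\kappa_F=\sup\frac{\operatorname{Risk}}{\operatorname{tr}C},\qquad\kappa_{\rm tr}=\sup\frac{\operatorname{Risk}}{(\operatorname{tr}C^{1/2})^2},\qquad\kappa_{\rm diag}=\sup\frac{\operatorname{Risk}}{(\sum_i\sqrt{C_{ii}})^2},$$

*where the suprema are over all $(Y,U)$ with positive risk.*

## 3 Relationship to Existing Results

We now evaluate the constants in some familiar cases. The calculations are in Appendix C.

**Binary Classification.** Let $\operatorname{rep}=\pm1$, and let an error on class $y$ cost $\alpha_y>0$. Then $\kappa_F=(\sqrt{\alpha_1}+\sqrt{\alpha_2})^2$ for deterministic learners, and $\kappa_F=\alpha_1+\alpha_2$ for randomized ones. The first value gives the bound of Rätsch and Kivinen that [1, Section 3] reports as stated without proof. Theorem 1 shows that this bound is optimal.

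**Metric Losses.** For a metric loss, two labels suffice to produce the worst case.

**Corollary 4.** *Suppose $k=\ell$ and $\mathbf L$ is a metric. For randomized learners,*

$$\kappa_F=\kappa_{\rm tr}=2\max_{y\ne y'}\frac{\mathbf L(y,y')}{\operatorname{dist}_I(K_y,K_{y'})^2}.$$

With the representations of [1], this gives the following values.

| Problem | Best constant in [1] | Optimal randomized constant |
|---|---|---|
| multiclass, 0-1 loss | $4$ | $1$ |
| ordinal regression, absolute loss | $4(\ell-1)$ | $\ell-1$ |
| multilabel with $m$ labels, Hamming loss | $4m$ | $2/m$ |

**List Classification.** When labels and predictions differ, the choice of norm can change the order of the constant.

**Corollary 5.** *Let the labels be $[m]$ and the predictions be its subsets of size $s$, where $1\le s<m$. Let $\mathbf L(\sigma,y)=\mathbf 1[y\notin\sigma]$ and $\operatorname{rep}(\sigma)=\mathbf 1_\sigma/\sqrt s$. For deterministic learners,*

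$$\kappa_F=\frac{s+1}{s^2},\qquad\kappa_{\rm tr}=\frac{s+1}{s^3},\qquad\kappa_{\rm diag}=\frac1{s^2}.$$

Thus $\kappa_F/\kappa_{\rm tr}$ can equal $d-1$, and it never exceeds $d$. The case $s=1$ is multiclass classification, for which [9] places the Frobenius constant between $1/2$ and $2$. It is exactly $2$ for deterministic learners and exactly $1$ for randomized ones.

## 4 Subset Ranking

The predictions are now rankings of $m\ge2$ documents, with $\sigma(i)$ the position of document $i$. The labels are $y\in\{0,\dots,Y_{\max}\}^m$. Write $D(r)=1/\log_2(1+r)$. The NDCG loss is

$$\mathbf L(\sigma,y)=1-\frac{\sum_i(2^{y(i)}-1)D(\sigma(i))}{\max_{\sigma'}\sum_i(2^{y(i)}-1)D(\sigma'(i))},$$

taken to be zero when $y=0$. Following [1], let $\operatorname{rep}(\sigma)=f(\sigma)/Z$, where $f$ is strictly decreasing and $Z^2=\sum_{i\le m}f(i)^2$. Define

$$\delta_j=\frac{f(j)-f(j+1)}Z,\qquad S_j=\sum_{r\le j}D(r),\qquad\Lambda=\max_{1\le j<m}\frac{\delta_j^2}{S_j}.$$

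Cossock and Zhang [13] bound DCG regret by a multiple of the Euclidean error of the scores. We need a bound in terms of the squared error, with the best constant.

**Lemma 6.** *Let $b\in\{0,1\}^m$ have $j$ ones, and let $x\in\mathbb R^m$ be non-increasing. Then*

$$S_j-\sum_rD(r)b_r\le\|b-x\|_2^2.$$

The constant 1 cannot be lowered: take $b=e_m$ and $x=0$, and let $m\to\infty$.

**Theorem 7.** *For every $f$ and every $Y_{\max}\ge1$, sorting the score satisfies (1) with $A=I$ and $c=\Lambda$. For deterministic learners,*

$$\frac\Lambda2\le\max\Big\{(1-D(m))\delta_1^2,\ \max_{j<m}\frac{j+1}j\big(1-D(j+1)\big)\frac{\delta_j^2}{S_j}\Big\}\le\kappa_F\le\Lambda.$$

*If $f$ is convex, then for deterministic learners and every $B>0$,*

$$(1-D(m))\,\delta_1^2B^2-1\le V(B,0)\le\delta_1^2B^2.$$

The upper bound needs only one sort and one convex quadratic program per round. The two sides meet as $m\to\infty$ for the following representations from [1].

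| $f(i)$ | Maximizing $j$ | Deterministic $\kappa_F$, up to a factor $1+o(1)$ |
|---|---|---|
| $-i$ | $1$ | $3/m^3$ |
| $1/i$ | $1$ | $3/(2\pi^2)$ |
| $-i^2$ | $m-1$ | $20\log_2(m)/m^4$ |

For comparison, Corollary 5 of [1] has the constant $2^{Y_{\max}+3}m^2\log_2^2(2m)$, and Theorem 14 of [1] has the constant $4$.

## 5 Multilabel Ranking

Multilabel ranking has the same loss and sets $K_y$, with $Y_{\max}=1$ and scores $WX$. Theorem 7 therefore holds for its Frobenius margin too. Theorem 2 then gives the true order of the bounds in Corollaries 6 and 8 of [1].

**Corollary 8.** *Let $f$ be convex. Consider multilabel ranking with the group margin, or subset ranking with the $\ell_1$ margin. In the limit of Theorem 2, deterministic learners have*

$$(1.47-o(1))\,\delta_1^2B^2\ln p\le V\le(2+o(1))\,\delta_1^2B^2\ln p.$$

## References

[1] P. Jain, N. Natarajan, and A. Tewari. Predtron: A family of online algorithms for general prediction problems. *NIPS*, 2015.

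[2] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.

[3] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 7, 2006.

[4] N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7, 1996.

[5] Y. Freund and R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37, 1999.

[6] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. *NeurIPS*, 2020.

[7] S. Sakaue, H. Bao, T. Tsuchiya, and T. Oki. Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. *COLT*, 2024.

[8] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 13, 2012.

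[9] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. *ICML*, 2019.

[10] S. Chaudhuri and A. Tewari. Perceptron like algorithms for online learning to rank. arXiv:1508.00842, 2015.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

[12] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. *COLT*, 2023.

[13] D. Cossock and T. Zhang. Statistical analysis of Bayes optimal subset ranking. *IEEE Transactions on Information Theory*, 54, 2008.

[14] A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73, 2008.

[15] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

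[16] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.

[17] M. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures and Algorithms*, 3, 1992.

[18] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete and Computational Geometry*, 2, 1987.

## A Proof of Theorem 1

We need two lemmas. The first bounds the total length of the corrections, by a standard argument [3, 4].

**Lemma 9.** *With the parameters of Theorem 1, $\sum_\tau\operatorname{dist}_I(t_\tau,K_{y_\tau})^2\le(B+\Delta)^2$. For general $A$ and $\eta=1$, if $\|X_\tau\|_2\le 1$ and $WX_\tau\in K_{y_\tau}$ for all $\tau$, then $\sum_\tau\operatorname{dist}_A(t_\tau,K_{y_\tau})^2\le\operatorname{tr}(W^\top A^{-1}W)$.*

*Proof.* Let $W$ be the comparator and $r_\tau=\|z_\tau-t_\tau\|_2$. Since $z_\tau$ is a projection, $\langle z_\tau-t_\tau,z-t_\tau\rangle\ge r_\tau^2$ for all $z\in K_{y_\tau}$. Hence $\langle z_\tau-t_\tau,WX_\tau-t_\tau\rangle\ge r_\tau^2-r_\tau\xi_\tau$, and

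$$\|W-W_\tau\|_F^2-\|W-W_{\tau+1}\|_F^2\ge\eta(2-\eta)r_\tau^2-2\eta r_\tau\xi_\tau .$$

The same computation applies in subset ranking. Put $G=(\sum_\tau r_\tau^2)^{1/2}$. Summing and applying Cauchy–Schwarz gives

$$\eta(2-\eta)G^2-2\eta\Delta G-B^2\le0.$$

The only positive root of this quadratic is $B+\Delta$. The second claim is the case $\Delta=0$ after the change of variables $t\mapsto A^{-1/2}t$. ∎

The second lemma says that a single hard score can be reused in every round.

**Lemma 10.** *Suppose (1) fails at $t$ for $A$ and $c>0$. There is $\beta>0$ with the following property. Let $T>0$ and $n=\lceil cT/\beta\rceil$, and fix any learner and any inputs $X_1,\dots,X_n$. Then there are labels $y_\tau$ and points $u_\tau\in K_{y_\tau}$, for an initial segment of these inputs, such that*

$$\|u_\tau-t\|_A^2\le C_{\mathbf L}/c,\qquad\sum_\tau\|u_\tau-t\|_A^2\le T,$$

*and the learner's expected cumulative loss is at least $cT-C_{\mathbf L}$.*

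*Proof.* By compactness of $\mathcal P$, there is $\beta>0$ such that every $\pi\in\mathcal P$ has a label $y$ with

$$\mathbf L(\pi,y)\ge c\operatorname{dist}_A(t,K_y)^2+\beta.$$

In round $\tau$, apply this to the marginal law of the learner's prediction on the data fixed so far. This defines $y_\tau$ without reference to the learner's coin tosses. Let $u_\tau$ be the point of $K_{y_\tau}$ nearest to $t$ in $\|\cdot\|_A$. The displayed inequality gives $\|u_\tau-t\|_A^2\le C_{\mathbf L}/c$.

Stop just before the sum of squares would exceed $T$. If this happens, the sum already exceeds $T-C_{\mathbf L}/c$, so the loss is at least $cT-C_{\mathbf L}$. Otherwise all $n$ rounds are played, and the loss is at least $n\beta\ge cT$. ∎

*Proof of Theorem 1.* The upper bound follows from (1) and Lemma 9.

For the lower bound, a small shared input coordinate will move every score to $t$, at a cost that is paid only once. Put

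$$\sqrt T=B+\Delta-\|t\|_2,\qquad\alpha^2=\|t\|_2/B,\qquad\lambda=(B-\|t\|_2)/\sqrt T.$$

Apply Lemma 10 to the inputs

$$X_\tau=\alpha e_0+\sqrt{1-\alpha^2}\,e_\tau\in\mathbb R^{n+1}.$$

Define $W$ by $We_0=t/\alpha$ (zero if $t=0$) and $We_\tau=\lambda(u_\tau-t)/\sqrt{1-\alpha^2}$, with unused columns zero. Then

$$\|W\|_F^2\le B\|t\|_2+B(B-\|t\|_2)=B^2.$$

Also $WX_\tau=t+\lambda(u_\tau-t)$, so $\sum_\tau\xi_\tau^2\le(1-\lambda)^2T=\Delta^2$. The dataset is thus admissible, and the loss is at least $cT-C_{\mathbf L}$. For subset ranking, use the inputs $X_\tau^\top\otimes I_d$ and the parameter $\operatorname{vec}(W)$.

Finally, for each $c<\kappa_F$, condition (1) fails at some $t$. This gives the limit. ∎

## B Choice of Norm: Proof of Theorem 2

Fix $\varepsilon\in(0,1/3)$. Theorem 2 follows from the bounds below by taking its limit and then letting $\varepsilon\to0$.

### B.1 Upper Bound for the Trace Norm

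The squared trace norm is an infimum of quadratic forms [14], so we combine copies of Algorithm 1 by multiplicative weights [15]. The usual deterministic vote would lose a factor of two. The next lemma avoids this loss. Write $F_y(A,t)=\operatorname{dist}_A(t,K_y)^2$, and put

$$h=1+d+d(d+1)/2,\qquad M=hC_{\mathbf L}/(\varepsilon\kappa_{\rm tr}).$$

**Lemma 11.** *For any finitely supported distribution on pairs $(A,t)$ with $A\succ0$ and $\operatorname{tr}A=1$, there is $\pi\in\mathcal P$ such that, for all $y$,*

$$(1-\varepsilon)\mathbf L(\pi,y)\le\kappa_{\rm tr}\,\mathbb E\min\{F_y(A,t),M\}.$$

*Proof.* The map $(A,v)\mapsto v^\top A^{-1}v$ is jointly convex and $K_y$ is convex, so $F_y$ is jointly convex. Let $g_y=\mathbb E\min\{F_y,M\}$. Call $y$ *active* if $\kappa_{\rm tr}g_y<C_{\mathbf L}$. The required inequality is automatic for the other labels. For active $y$, Markov's inequality gives $\Pr[F_y\ge M]\le\varepsilon/h$.

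Take any $h$ or fewer active labels, and condition on the event that $F_y<M$ for all of them. This event has probability at least $1-\varepsilon$. By Jensen's inequality, the conditional mean of $(A,t)$ lies in the convex set $\{F_y\le g_y/(1-\varepsilon)\}$ for each of these labels.

These sets lie in a space of dimension $h-1$. By Helly's theorem, the sets of all active labels have a common point $(\bar A,\bar t)$ with $\bar A\succ 0$ and $\operatorname{tr}\bar A=1$. Take $\pi=\operatorname{dec}_{\bar A}(\bar t)$. ∎

Let $\mathcal N$ be an $(\varepsilon/d)$-net, in operator norm, of the set

$$\{(1-\varepsilon)A_0+\varepsilon I/d:\ A_0\succeq0,\ \operatorname{tr}A_0=1\}.$$

We can choose it inside this set, with $|\mathcal N|\le(3d/\varepsilon)^{d^2}$. Every such $A_0$ has some $A\in\mathcal N$ with $A\succeq(1-\varepsilon)A_0$. For a separator $W\neq 0$, take $A_0=(WW^\top)^{1/2}/\|W\|_{\rm tr}$. The corresponding $A$ satisfies

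$$\operatorname{tr}(W^\top A^{-1}W)=\|W\|_{\rm tr}^2\operatorname{tr}\big(A_0^{1/2}A^{-1}A_0^{1/2}A_0\big)\le B^2/(1-\varepsilon). \tag{2}$$

Run Algorithm 1 with $\eta=1$ for each $A\in\mathcal N$, starting each copy with weight 1. In round $\tau$, apply Lemma 11 to the normalized weights on the pairs $(A,t_\tau^A)$, and play the resulting $\pi$. Then multiply the weight of $A$ by $1-\varepsilon g_\tau^A/M$, where $g_\tau^A=\min\{F_{y_\tau}(A,t_\tau^A),M\}$.

Let $\bar g_\tau$ be the weighted mean of the $g_\tau^A$. The final total weight is at most $|\mathcal N|\exp(-\varepsilon\sum_\tau\bar g_\tau/M)$. We have $\ln(1-x)\ge-x/(1-\varepsilon)$ on $[0,\varepsilon]$. By Lemma 9 and (2), some copy therefore ends with weight at least $\exp(-\varepsilon B^2/(M(1-\varepsilon)^2))$. Comparing the two estimates and using Lemma 11 gives

$$V\le\frac{\kappa_{\rm tr}B^2}{(1-\varepsilon)^3}+O\Big(\frac{C_{\mathbf L}d^4\ln(3d/\varepsilon)}{\varepsilon^2}\Big).$$

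### B.2 Upper Bounds for the Group and $\ell_1$ Norms

Here we use entropic projections, and decode with a metric read from the current weights.

**Lemma 12.** *Suppose round $\tau$ presents vectors $v_{\tau1},\dots,v_{\tau N}$ in the Euclidean unit ball of $\mathbb R^d$. Suppose a fixed distribution $\mu^\star$ on $[N]$ satisfies $B\,\mathbb E_{\mu^\star}v_\tau\in K_{y_\tau}$ for all $\tau$. Let $\kappa=\kappa_{\rm diag}$ if all the vectors are restricted to coordinate axes, and $\kappa=\kappa_{\rm tr}$ otherwise. If $B^2\ge dC_{\mathbf L}/(\kappa\varepsilon^3)$, then some learner has expected cumulative loss at most $2\kappa B^2\ln N/(1-\varepsilon)^2$.*

*Proof.* Keep a distribution $\mu$ on $[N]$, initially uniform. In each round, put

$$t=B\,\mathbb E_\mu v,\qquad A_0=\mathbb E_\mu vv^\top+(1-\mathbb E_\mu\|v\|_2^2)\frac Id,\qquad A=(1-\varepsilon)A_0+\frac{\varepsilon I}d,$$

and play $\operatorname{dec}_A(t)$. The matrix $A$ has trace 1, and it is diagonal in the axis case, so $\kappa(A)\le\kappa$.

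After seeing $y$, move to the $\mu'$ that minimizes $\mathrm{KL}(\mu'\|\mu)$ subject to $z:=B\,\mathbb E_{\mu'}v\in K_y$. The constraint is convex and $\mu^\star$ satisfies it. The Pythagorean inequality [16] then gives

$$\mathrm{KL}(\mu'\|\mu)\le\mathrm{KL}(\mu^\star\|\mu)-\mathrm{KL}(\mu^\star\|\mu').$$

Hence the terms $\mathrm{KL}(\mu'\|\mu)$ sum to at most $\ln N$.

Let $r=\|z-t\|_A$ and $\rho=\min\{r,\sqrt{C_{\mathbf L}/\kappa}\}$. The loss in this round is at most $\kappa\rho^2$. If $r>0$, set

$$\theta=\frac{(1-\varepsilon)^2\rho}{rB}A^{-1}(z-t).$$

Then $\theta^\top A\theta=(1-\varepsilon)^4\rho^2/B^2$. Since $A\succeq\varepsilon I/d$, the assumption on $B$ gives $\|\theta\|_2\le\varepsilon$. For $|x|\le\varepsilon$ we have $e^x\le1+x+x^2/(2(1-\varepsilon))$. Also $\mathbb E_\mu vv^\top\preceq A/(1-\varepsilon)$. Therefore

$$\ln\mathbb E_\mu e^{\langle\theta,v\rangle}\le\frac{\langle\theta,t\rangle}B+\frac{\theta^\top A\theta}{2(1-\varepsilon)^2}.$$

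The variational formula for relative entropy now yields

$$\mathrm{KL}(\mu'\|\mu)\ge\frac{\langle\theta,z\rangle}B-\ln\mathbb E_\mu e^{\langle\theta,v\rangle}\ge\frac{(1-\varepsilon)^2(\rho r-\rho^2/2)}{B^2}\ge\frac{(1-\varepsilon)^2\rho^2}{2B^2}.$$

Summing over rounds proves the lemma. ∎

We apply the lemma to three collections of vectors.

- For subset ranking, use the columns of $X_\tau$ and their negatives, so $N=2p$.
- For the entrywise norm, use the vectors $\pm X_\tau(j)e_i$, so $N=2dp$.
- For the group norm, use the vectors $X_\tau(j)u$, where $u$ ranges over an $\varepsilon$-net of the unit sphere of size at most $(3/\varepsilon)^d$. The convex hull of the net contains the ball of radius $1-\varepsilon$, so the lemma applies with $B/(1-\varepsilon)$ in place of $B$.

In all three cases, once $B^2\ge dC_{\mathbf L}/(\kappa\varepsilon^3)$,

$$V\le2(1-\varepsilon)^{-4}\kappa B^2\big(\ln p+d\ln(3/\varepsilon)\big).$$

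### B.3 Lower Bounds

Let $c>0$ be smaller than the relevant constant, $\kappa_{\rm tr}$ or $\kappa_{\rm diag}$. Then (1) fails at some $t$ for some $A=\sum_i\lambda_iv_iv_i^\top$, where $\sum_i\lambda_i=1$ and the $v_i$ are orthonormal. In the diagonal case, take $v_i=e_i$.

Given the points $u_\tau$ of Lemma 10, define $\zeta_i\in\mathbb R^n$ by $\zeta_i(\tau)=\langle v_i,u_\tau-t\rangle$, with zeros in unplayed rounds. Cauchy–Schwarz and $A\preceq I$ give

$$\sum_i\|\zeta_i\|_2\le\Big(\sum_i\|\zeta_i\|_2^2/\lambda_i\Big)^{1/2}\le\sqrt T,\qquad\|\zeta_i\|_\infty\le\sqrt{C_{\mathbf L}/c}. \tag{3}$$

**Trace norm.** Use the inputs and the matrix $W$ from the proof of Theorem 1, now with $\alpha=\varepsilon$ and $\lambda=1$. Then $WX_\tau=u_\tau$, and (3) gives

$$\|W\|_{\rm tr}\le\|t\|_2/\varepsilon+\sqrt{T/(1-\varepsilon^2)}.$$

For large $B$, take $T=(1-\varepsilon^2)(B-\|t\|_2/\varepsilon)^2$. Lemma 10 yields $V\ge(c(1-\varepsilon^2)-o(1))B^2$.

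**Group and $\ell_1$ norms.** We need about $p$ sign vectors whose convex hull contains the well-spread part of a ball of radius nearly $\sqrt{2\ln p}$. The use of halfspace probabilities for this purpose follows [17].

**Lemma 13.** *For all $n\ge1$ and $a>0$, there is a subset of $\{\pm1\}^n$ of size*

$$O_\varepsilon\Big(n(1+a^2)\exp\frac{(1+\varepsilon)a^2}{2(1-\varepsilon)}\Big)$$

*whose convex hull contains every $x$ with $\|x\|_2\le a$ and $\|x\|_\infty\le\varepsilon$.*

*Proof.* Let $P$ be uniform on $\{\pm1\}^n$, and let $Q$ be the product measure on $\{\pm1\}^n$ with mean $x$. Fix $g\ne0$, put $G(\omega)=\langle g,\omega-x\rangle$, and let $H=\{G\ge0\}$.

Under $Q$, coordinate $i$ has kurtosis $(1+3x_i^2)/(1-x_i^2)\le3$, so $\mathbb EG^4\le3(\mathbb EG^2)^2$. Hölder's inequality gives $(\mathbb E|G|)^2\ge\mathbb EG^2/3$. Since $\mathbb EG=0$, Cauchy–Schwarz gives

$$Q(H)\ge(\mathbb EG_+)^2/\mathbb EG^2\ge1/12.$$

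By Taylor's theorem, $\mathbb E_P(1+x_i\omega_i)^{1+\varepsilon}\le\exp\frac{\varepsilon(1+\varepsilon)x_i^2}{2(1-\varepsilon)}$. By Hölder's inequality, $Q(H)^{1+\varepsilon}\le P(H)^\varepsilon\,\mathbb E_P(dQ/dP)^{1+\varepsilon}$. Together these give

$$P(H)\ge\nu:=12^{-(1+\varepsilon)/\varepsilon}\exp\Big(-\frac{(1+\varepsilon)a^2}{2(1-\varepsilon)}\Big).$$

The net theorem of Haussler and Welzl [18] supplies $O((n/\nu)\ln(1/\nu))$ points of $\{\pm1\}^n$ that meet every halfspace of $P$-measure at least $\nu$. No hyperplane can strictly separate any such $x$ from these points. ∎

Take $a^2=2(1-3\varepsilon)\ln p$ and $T=(1-\varepsilon)^2a^2B^2$. In Lemma 10 we then have $n=O(B^2\ln p)=p^{o(1)}$. Lemma 13 supplies at most $p^{1-\varepsilon+o(1)}$ sign vectors $\omega_j$, which is eventually fewer than $p/d-1$.

Let $X_\tau$ consist of a constant feature 1 and the features $\omega_j(\tau)$. By Lemma 13, each $i$ has a weight vector $w_i$ with $\langle w_i,X_\tau\rangle=\langle v_i,u_\tau\rangle$ in all played rounds and

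$$\|w_i\|_1\le|\langle v_i,t\rangle|+\|\zeta_i\|_2/a+\|\zeta_i\|_\infty/\varepsilon.$$

By (3), $\sum_i\|w_i\|_1\le(1-\varepsilon)B+O(1)$, which is at most $B$ for large $B$.

The matrix $W=\sum_iv_iw_i^\top$ satisfies $WX_\tau=u_\tau$. Its group norm is at most $B$, and so is its entrywise norm when $v_i=e_i$. For subset ranking, use instead the inputs with columns $X_\tau(j)v_i$, and concatenate the $w_i$. In every case, pad with zeros to dimension $p$. Lemma 10 gives

$$V\ge2c(1-3\varepsilon)(1-\varepsilon)^2B^2\ln p-C_{\mathbf L}.$$

Letting $c$ increase to the relevant constant completes the proof of Theorem 2. ∎

## C Proposition 3 and Details of Results in Section 3

*Proof of Proposition 3.* By von Neumann's minimax theorem, (1) holds at $t$ if and only if $\operatorname{Risk}\le c\,\mathbb E\operatorname{dist}_A(t,K_Y)^2$ for every law of $Y$. So it holds at every $t$ if and only if, for every $(Y,U)$,

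$$\operatorname{Risk}\le c\min_t\mathbb E\|U-t\|_A^2=c\operatorname{tr}(A^{-1}C).$$

Thus $\kappa(A)=\sup\operatorname{Risk}/\operatorname{tr}(A^{-1}C)$. By Cauchy–Schwarz, the infimum of $\operatorname{tr}(A^{-1}C)$ over matrices of trace 1 is $(\operatorname{tr}C^{1/2})^2$. Over diagonal matrices of trace 1, it is $(\sum_i\sqrt{C_{ii}})^2$. ∎

*Binary classification.* The sets $K_1$ and $K_2$ are opposite half-lines at distance 1. Deterministic decoding fails at $t$ exactly when $\operatorname{dist}_I(t,K_y)<\sqrt{\alpha_y/c}$ for both labels. Such a $t$ exists exactly when $\sqrt c<\sqrt{\alpha_1}+\sqrt{\alpha_2}$. For randomized learners, Proposition 3 gives

$$\kappa_F=\max_{0<q<1}\frac{\min\{q\alpha_1,(1-q)\alpha_2\}}{q(1-q)}=\alpha_1+\alpha_2.$$

*Proof of Corollary 4.* Let $\mu$ be the maximum in the statement, and let $(Y',U')$ be an independent copy of $(Y,U)$. Then

$$\operatorname{Risk}\le\mathbb E\,\mathbf L(Y',Y)\le\mu\,\mathbb E\|U-U'\|_2^2=2\mu\operatorname{tr}C,$$

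so $\kappa_F\le2\mu$. Conversely, let $Y$ be uniform on a maximizing pair, and let $u_y,u_{y'}$ be nearest points of the two polyhedra. The triangle inequality gives $\operatorname{Risk}\ge\mathbf L(y,y')/2$. The covariance has rank one and trace $\|u_y-u_{y'}\|_2^2/4$. Hence $\kappa_{\rm tr}\ge2\mu$. ∎

For the table, $\operatorname{rep}(y)=e_y$ gives $\operatorname{dist}_I(K_y,K_{y'})^2=2$. For multilabel classification, $y\in\{\pm1\}^m$ and $\operatorname{rep}(y)=y/\sqrt m$. Then $K_y=\{t:y_jt_j\ge\sqrt m/2\text{ for all }j\}$, and the squared distance is $m$ times the Hamming loss.

*Proof of Corollary 5.* We have $\sqrt s\,e_y\in K_y$, and every $z\in K_y$ satisfies $z(y)-z(i)\ge\sqrt s$ for $i\ne y$. For a set $J$ of $s+1$ labels, put $a_i=e_i-\mathbf 1_J/(s+1)$ for $i\in J$. Then $\sum_ia_i=0$, and $\Pi=\sum_ia_ia_i^\top$ is a projection of rank $s$.

For the upper bounds, predict the $s$ labels whose sets are nearest to $t$ in $\|\cdot\|_A$. Suppose this list $\sigma$ misses $y$. Take $J=\sigma\cup\{y\}$, and let $z_i$ be the point of $K_i$ nearest to $t$. By Cauchy–Schwarz,

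$$s^{3/2}\le\sum_{i\in J}\langle z_i-t,a_i\rangle\le\sqrt{(s+1)\operatorname{tr}(A\Pi)}\ \operatorname{dist}_A(t,K_y).$$

In the three cases, $\operatorname{tr}(A\Pi)$ is at most $s$, $1$ and $s/(s+1)$, respectively.

For the lower bounds, fix $J$ and put $t=\sqrt s\,\mathbf 1_J/(s+1)$. Every list misses some $i\in J$, and $\operatorname{dist}_A(t,K_i)^2\le s\|a_i\|_A^2$. The right side equals $s^2/(s+1)$ at $A=I$. It tends to $s^3/(s+1)$ as $A$ moves along the segment from $I/m$ to $\Pi/s$. It tends to $s^2$ along the segment from $I/m$ to $\operatorname{diag}(\mathbf 1_J)/(s+1)$. ∎

## D Proofs for Results in Sections 4 and 5

*Proof of Lemma 6.* Clipping $x$ to $[0,1]^m$ does not increase the right side, so assume $x\in[0,1]^m$. Write $\operatorname{reg}(b)$ for the left side. We prove the following stronger claim by induction on the number of inversions of $b$:

$$b_1=\dots=b_{r-1}=1\quad\Longrightarrow\quad\operatorname{reg}(b)\le D(r)\|b-x\|_2^2.$$

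If $b$ is non-increasing, its regret is zero. Otherwise, since $D$ is decreasing, we may let $r$ be the position of the first zero. Let $s>r$ be the position of the last one, and put

$$u=s-r-1,\qquad E=\sum_{r<i<s}(b_i-x_i)^2,\qquad c=D(r+1)/D(r).$$

Swap entries $r$ and $s$ of $b$ to obtain $b'$. Apply the induction hypothesis to $b'$ and the vector that equals 1 up to position $r$, equals $x$ strictly between $r$ and $s$, and equals 0 from position $s$ on. This gives $\operatorname{reg}(b')\le D(r+1)E$, and so

$$\operatorname{reg}(b)\le D(r)-D(s)+cD(r)E. \tag{4}$$

Let $\theta=\min\{1-x_r,x_s\}$. All of $x_r,\dots,x_s$ lie in $[\theta,1-\theta]$, so $E\ge u\theta^2$. One of $x_r$ and $1-x_s$ equals $1-\theta$, and the other is at least $\theta$. Therefore

$$\|b-x\|_2^2-cE\ge(1-\theta)^2+\big(1+(1-c)u\big)\theta^2\ge1-\frac1{2+(1-c)u}. \tag{5}$$

By (4) and (5), it remains to show that $D(r)/D(s)\le2+(1-c)u$. Put $a=r+1\ge2$. The tangent line to the logarithm at $a^2$, together with $a+1\le a^2$, gives

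$$\frac{D(r)}{D(s)}=\frac{\ln(a+1+u)}{\ln a}\le2+\frac u{a^2\ln a}.$$

We therefore need $1/(a^2\ln a)\le1-c$, where $1-c=\ln(1+1/a)/\ln(a+1)$. For $a=2$, the two sides are $0.360\ldots$ and $0.369\ldots$. For $a\ge3$, we have $1-c\ge1/(2(a+1)\ln a)$ and $2(a+1)\le a^2$. ∎

*Proof of Theorem 7.* We use two facts about the sets $K_y$, as in [1, Lemma 4]. Let $J$ be a set of size $j$, with $1\le j<m$.

- If $J=\{i:y(i)\ge h\}$ and $z\in K_y$, then $z_i-z_{i'}\ge1/\delta_j$ for all $i\in J$ and $i'\notin J$. For documents in consecutive occurring grades, this follows by swapping positions $j$ and $j+1$ of a correct ranking. The other pairs follow by transitivity.
- The score $\mathbf 1_J/\delta_j$ belongs to $K_{\mathbf 1_J}$, and so does any shift of it by a constant vector. Indeed, all correct rankings tie, and an incorrect ranking lowers $\sum_{i\in J}f(\sigma(i))$ by at least $f(j)-f(j+1)$.

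*Upper bound.* Let $\sigma$ sort $t$ in decreasing order, and let $z\in K_y$. Put $J_h=\{i:y(i)\ge h\}$. The gain vector is $\sum_{h\ge1}2^{h-1}\mathbf 1_{J_h}$. Since these sets are nested, $\mathbf L(\sigma,y)$ is a convex combination of the losses $\mathbf L(\sigma,\mathbf 1_{J_h})$. Empty and full level sets have zero loss.

Let $J$ be any other level set, of size $j$, and put $a=\max_{i\notin J}z_i$. Apply $v\mapsto\delta_j(v-a)$ to each coordinate and clip the result to $[0,1]$. This map is monotone and $\delta_j$-Lipschitz. It sends $z$ to $\mathbf 1_J$, and it sends $t$ to a vector that $\sigma$ still sorts. Lemma 6 gives

$$\mathbf L(\sigma,\mathbf 1_J)\le\frac{\delta_j^2}{S_j}\|z-t\|_2^2\le\Lambda\|z-t\|_2^2 .$$

*Lower bounds.* First take $t=0$. For each singleton label $e_i$, the second fact gives $\operatorname{dist}_I(0,K_{e_i})^2\le(1-1/m)/\delta_1^2$. Every ranking loses $1-D(m)$ on the singleton that it ranks last. So (1) fails at $t=0$ for $c=(1-D(m))\delta_1^2$.

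Next fix a set $J'$ of size $j+1$, and take $t=\frac j{j+1}\mathbf 1_{J'}/\delta_j$. For each $i\in J'$, the squared distance from $t$ to the set of the label $\mathbf 1_{J'\setminus\{i\}}$ is at most $j/((j+1)\delta_j^2)$. Given a ranking, let $i$ be its highest-ranked member of $J'$. On that label the DCG is at most $S_{j+1}-1$, so the loss is at least $(1-D(j+1))/S_j$. This proves the second lower bound. The factor $\frac{j+1}j(1-D(j+1))$ exceeds $0.73$ for $j=1$. It is at least $1/2$ for $j\ge2$, since $D(3)=1/2$.

If $f$ is convex, then $\delta_j$ is non-increasing, so $\Lambda=\delta_1^2$. The last claim follows from Theorem 1 with $t=0$. ∎

For the table in Section 4, the three choices of $f$ have $Z^2\sim m^3/3$, $Z^2\to\pi^2/6$ and $Z^2\sim m^5/5$. The first two are convex. For the third, $(2j+1)^2/S_j$ increases with $j$, and $S_{m-1}\sim m/\log_2m$.

*Proof of Corollary 8.* We have $\kappa_{\rm tr}\le\kappa_F\le\delta_1^2$. For the lower bound, use the labels $e_1$ and $e_2$ with $t=(e_1+e_2)/(2\delta_1)$. Let $A$ move along the segment from $I/m$ to the projection onto $e_1-e_2$. In the limit, both squared distances are at most $1/(2\delta_1^2)$. Every ranking loses at least $1-D(2)$ on one of the two labels. Hence $2\kappa_{\rm tr}\ge4(1-D(2))\delta_1^2>1.47\,\delta_1^2$, and Theorem 2 applies. ∎
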